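# Tight Bounds for Finding Adjustment Sets under Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saadati and Tian characterized the covariate sets for which adjustment on complete records recovers a causal effect from missing data. They also stated polynomial bounds for listing these m-adjustment sets and for finding a smallest one. We show that neither bound can hold unless P = NP: deciding whether an m-adjustment set exists is NP-complete, even for data missing at random and graphs without latent variables. We then determine the exponential cost in terms of the number $d$ of variables on which missingness directly depends. Up to polynomial factors, a set can be found in time $2^d$ if these variables are fully observed and in time $3^d$ in general, and a smallest set in time $4^d$. All three bases are optimal under the Strong Exponential Time Hypothesis. Finally, it is NP-hard to distinguish graphs in which m-adjustment works from graphs in which no method recovers the effect.

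## 1 Introduction

Estimating the effect of treatments $\mathbf X$ on outcomes $\mathbf Y$ from observational data usually starts with a choice of covariates $\mathbf Z$ to adjust for. With complete data and a known causal graph, this choice is computationally easy. There is a complete graphical criterion [12], a valid set can be found in linear time and a smallest one in cubic time, and all valid sets can be listed with polynomial delay [14]. Polynomial delay is also achievable under selection bias [2].

When values are missing, a common practice is to adjust within the records in which all of $\mathbf W=\mathbf X\cup\mathbf Y\cup\mathbf Z$ is observed. Writing $\mathbf R_{\mathbf W}=1$ for this event, the practice relies on the *m-adjustment formula*

$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf y\mid \mathbf x,\mathbf z,\mathbf R_{\mathbf W}=1)\,P(\mathbf z\mid \mathbf R_{\mathbf W}=1).\tag{1}$$

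Saadati and Tian [11] gave a graphical criterion for (1). They also proposed an algorithm ListMAdj for listing all valid sets with polynomial delay, and an algorithm FindMinAdjSet for finding a smallest one in cubic time [11, Theorems 3–5].

Missing data add a difficulty that these bounds overlook. Adjusting for a covariate forces us to condition on its missingness indicator, which may lie in a different part of the graph.

**Example 1.** Let $Z$ be the only partially observed variable, with indicator $R_Z$, in the graph

$$X\to Y,\qquad X\leftarrow Z\leftarrow N_i\to Y\quad(i=1,2),\qquad C\to X,\qquad X\leftrightarrow R_Z\leftrightarrow C\leftrightarrow Y.$$

FindMinAdjSet screens each indicator separately and then computes a smallest set of covariates that blocks the back-door paths. Here $R_Z$ passes the screening, and the unique smallest such set is $\{C,Z\}$. This set is not valid, because conditioning on $C$ and $R_Z$ opens the last path. The set $\{C,N_1,N_2\}$ is valid. Hence [11, Theorem 4] fails as stated. Its proof treats an indicator that is independent of the outcome as harmless, but that independence can be lost once $C$ is conditioned on.

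We determine what it costs to repair these algorithms. Call a parent of a missingness indicator a *driver*. Let $d$ be the number of drivers, $d_o$ the number of fully observed data variables among them, and $d_u=d-d_o$. Our contributions are as follows.

- We prove that deciding whether an m-adjustment set exists is NP-complete, even for data missing at random (MAR) without latent variables.
- We give algorithms that, up to polynomial factors, find a valid set in time $2^{d_o}3^{d_u}$, list all valid sets with that delay, and find a smallest one in time $4^d$.
- We show that lowering any of the bases 2, 3 and 4 would refute the Strong Exponential Time Hypothesis.
- We show that other recovery formulas do not remove the hardness. Every sound recoverability criterion that covers all cases solved by m-adjustment is NP-hard to evaluate.

## 2 Definitions and Related Work

Bold letters denote sets. The *family* of a vertex consists of the vertex and its parents. Every vertex is its own ancestor and descendant. The graphs $G_{\overline{\mathbf X}}$ and $G_{\underline{\mathbf X}}$ arise from $G$ by deleting the edges into $\mathbf X$ and out of $\mathbf X$, respectively. We write $n$ and $m$ for the numbers of vertices and edges, and $O^*$ hides factors polynomial in the input size.

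**Missing Data and M-graphs.** An m-graph [9] is a DAG whose vertices are data variables $\mathbf V=\mathbf V_o\cup\mathbf V_m$, indicators $\mathbf R$, and possibly latent variables. A bidirected edge stands for a latent parent of its endpoints. Variables in $\mathbf V_o$ are fully observed. Each $V\in\mathbf V_m$ has its own binary indicator $R_V$ and is recorded when $R_V=1$. Children of indicators are indicators.

For $\mathbf T\subseteq \mathbf V$, let $\mathbf R_{\mathbf T}$ be the set of indicators of $\mathbf T\cap\mathbf V_m$. An effect is *recoverable* if it has the same value in any two strictly positive models that are compatible with $G$ and induce the same distribution of recorded data.

**M-Adjustment.** A *proper causal path* is a directed path from $\mathbf X$ to $\mathbf Y$ that meets $\mathbf X$ only at its first vertex. Let $G'$ be $G$ without the first edges of these paths. Let $D_{pcp}$ be the set of descendants of the vertices outside $\mathbf X$ on these paths.

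**Definition 1 (M-Adjustment Criterion [11, Definition 8]).** A set $\mathbf Z\subseteq\mathbf V\setminus(\mathbf X\cup\mathbf Y)$ is *valid* if, with $\mathbf W=\mathbf X\cup\mathbf Y\cup\mathbf Z$,

- (a) $\mathbf Z\cap D_{pcp}=\emptyset$;
- (b) $(\mathbf X\perp\mathbf Y\mid\mathbf Z,\mathbf R_{\mathbf W})_{G'}$;
- (c) $(\mathbf Y\perp\mathbf R_{\mathbf W}\mid\mathbf X)_{G_{\overline{\mathbf X}}}$;
- (d) $((\mathbf X\cap An(\mathbf R_{\mathbf W}))\perp\mathbf Y)_{G_{\underline{\mathbf X}}}$.

By [11, Theorem 1 and Proposition 2], the valid sets are those for which (1) holds in every compatible model. Our proofs use Definition 1 directly and do not depend on this equivalence.

**Separators.** We use two algorithms of van der Zander, Liśkiewicz and Textor [14, Propositions 2 and 5]. Their input is a DAG, disjoint vertex sets $\mathbf X',\mathbf Y',\mathbf F$, and a set $\mathbf I\subseteq\mathbf F$. FindSep returns a d-separator $\mathbf C$ of $\mathbf X'$ and $\mathbf Y'$ with $\mathbf I\subseteq\mathbf C\subseteq\mathbf F$, or reports that there is none, in time $O(n+m)$. FindMinCostSep returns a smallest such separator in time $O(n^3)$.

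**Hardness.** The Strong Exponential Time Hypothesis (SETH) [5] states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O^*((2-\delta)^N)$. As in [11], the *delay* of a listing algorithm includes the time until its first output or its report of failure.

The closest earlier hardness results that we know are two reductions from 3-SAT. It is NP-complete to decide whether an inclusion-minimal d-separator contains a prescribed set [14, Proposition 7]. Deciding non-identifiability is NP-hard when context-specific independences are supplied [13]. Our existence problem has neither a minimality requirement nor such additional assumptions. Recovery procedures for missing data that go beyond adjustment appear in [1, 4, 9], and tools for constructing non-identifiable models appear in [6].

## 3 Lower Bounds for M-Adjustment

Conditions (c) and (d) can be tested one indicator at a time. Call an indicator *barred* if it violates one of them on its own, and call a variable barred if its indicator is. The *eligible* covariates are

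$$\mathbf E=\{V\in\mathbf V\setminus(\mathbf X\cup\mathbf Y\cup D_{pcp}) : V\text{ is not barred}\}.$$

If $\mathbf X\cup\mathbf Y$ contains a barred variable, no set is valid, so we exclude this case. Then $\mathbf Z$ is valid exactly when $\mathbf Z\subseteq\mathbf E$ and (b) holds.

We express (b) through four labels: $0$ (inactive), $\mathsf x$ (treatment side), $\mathsf y$ (outcome side) and $\mathsf c$ (conditioned on).

**Definition 2 (Witness).** A set of labeled vertices is *coherent* if the label $0$ does not occur in it and the labels $\mathsf x,\mathsf y$ do not both occur. A labeling of a DAG is *consistent* if every vertex with a nonzero label has a coherent family. A *witness* for $\mathbf Z\subseteq\mathbf E$ is a consistent labeling of $G'$ that assigns $\mathsf x$ to $\mathbf X$, assigns $\mathsf y$ to $\mathbf Y$, and assigns $\mathsf c$ to exactly the vertices of $\mathbf Z\cup\mathbf R_{\mathbf W}$.

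The next lemma restates the moral graph criterion of [8].

**Lemma 1.** Disjoint sets in a DAG satisfy $\mathbf X'\perp\mathbf Y'\mid\mathbf C$ if and only if some consistent labeling assigns $\mathsf x$ to $\mathbf X'$, $\mathsf y$ to $\mathbf Y'$, and $\mathsf c$ to exactly $\mathbf C$. In particular, $\mathbf Z\subseteq\mathbf E$ is valid if and only if it has a witness.

Order the labels by $0<\mathsf x<\mathsf c$ and $0<\mathsf y<\mathsf c$. We often use the fact that *a coherent set stays coherent when labels are raised*.

### 3.1 Deciding existence

A variable is *sealed* if it is partially observed and its indicator is childless with the single parent $Y$. Sealed variables are barred, so no witness labels them $\mathsf c$.

Our constructions share a *frame*. It has fully observed variables $X,Y,C$, sealed variables $A,B,H$, and edges

$$A\to X\to Y,\qquad C\to X,\qquad B\to C\leftarrow H\to Y.$$

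Inspecting the families of $X$, $Y$ and $C$ in $G'$ shows that every witness $\lambda$ has

$$\lambda(A)=\mathsf x,\qquad \lambda(H)=\lambda(B)=\mathsf y,\qquad\lambda(C)=\mathsf c.\tag{2}$$

Thus $B$ is forced onto the outcome side, although an indicator can depend on $B$ without being barred.

A *formula over $Q$* has variables $t_1,\dots,t_p$ with values in $Q$. It is a conjunction of clauses, each a nonempty disjunction of literals "$t_i\ne s$" with $s\in Q$. We use $Q_2=\{0,\mathsf c\}$ and $Q_3=\{0,\mathsf x,\mathsf y\}$.

Given such a formula $\varphi$, build $G_\varphi$ from the frame as follows. For each $t_i$ add a *switch* $P_i$, which is fully observed if $Q=Q_2$ and sealed if $Q=Q_3$. For each occurrence of a literal, add a new partially observed *cutter* $V$, a new fully observed *collider* $K$, or both:

| Literal | Parents of the cutter's indicator $R_V$ | Only child of the collider $K$ |
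|---|---|---|
| $t_i\neq 0$ | $P_i$ | no collider |
| $t_i\neq\mathsf x$ | $P_i,\ B$ | $P_i$ |
| $t_i\neq\mathsf y$ | $P_i,\ A$ | $P_i$ |
| $t_i\neq\mathsf c$ | no cutter | $P_i$ |

For a clause with cutters $V_1,\dots,V_a$ and colliders $K_1,\dots,K_b$, add new sealed variables $L_0,\dots,L_b$ and the path

$$X\leftarrow V_1\leftarrow\cdots\leftarrow V_a\leftarrow L_0\to K_1\leftarrow L_1\to\cdots\to K_b\leftarrow L_b\leftarrow B.\tag{3}$$

Either $a$ or $b$ may be zero. The path can be broken by adjusting for a cutter or by leaving a collider inactive. The table permits one of these exactly when some literal is true for the values $t_i=\lambda(P_i)$.

**Proposition 1.** $G_\varphi$ has a valid set if and only if $\varphi$ is satisfiable.

**Theorem 1 (NP-Completeness).** Deciding whether a valid set exists is NP-complete. This holds even with one fully observed treatment, one fully observed outcome and no latent variables, when every indicator has exactly one parent and that parent is fully observed.

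These graphs describe MAR data. Unless P = NP, no algorithm lists their valid sets with polynomial delay, and no polynomial-time algorithm always finds a valid set when one exists, whatever its size.

However many clauses $\varphi$ has, $G_\varphi$ has at most $p+3$ drivers. This gives sharper bounds.

**Theorem 2 (Lower Bounds for Existence).** Assume SETH and let $0<\varepsilon<1$. Even without latent variables, the existence of a valid set cannot be decided

- (a) in time $O^*((2-\varepsilon)^{d_o})$ on graphs with $d_u=0$;
- (b) in time $O^*((3-\varepsilon)^{d_u})$ on graphs with $d_o=1$.

The same bounds apply to the delay of listing.

### 3.2 Minimizing size

When size matters, conditioning on a driver has a price, and all four labels become useful. One driver can then encode two elements of a hitting set instance.

**Theorem 3 (Lower Bound for Minimum Size).** Assume SETH and let $0<\varepsilon<1$. The minimum size of a valid set cannot be computed in time $O^*((4-\varepsilon)^d)$. This holds even on graphs that have a valid set, have no latent variables, and satisfy $d_u\le2$.

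The proofs for this section are in Appendix A.

## 4 Algorithms That Meet the Bounds

We first remove the indicators that can never be used.

**Lemma 2.** The barred indicators can be found in time $O(n+m)$. Deleting them does not affect (b) for any $\mathbf Z\subseteq\mathbf E$. Afterwards, every fully observed driver belongs to $\mathbf X\cup\mathbf Y\cup\mathbf E$.

In this section we work after this deletion, which creates no new drivers. Let $\mathbf D$ be the set of drivers, and let $\mathbf O=\mathbf D\cap\mathbf V_o\cap\mathbf E$. Indicators outside $\mathbf D$ are childless, and we call them *terminal*. Let $G''$ be $G'$ without the terminal indicators. We search for valid sets with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf F$, for given $\mathbf I\subseteq\mathbf F\subseteq\mathbf E$.

### 4.1 Finding a minimum set

Fixing a labeling $\sigma$ of $\mathbf D$ leaves an ordinary separator problem. Call a variable $V$ *required* if $R_V\in\mathbf D$ and $\sigma(R_V)=\mathsf c$. Call it *available* if it is fully observed, or is required, or has a terminal indicator whose parents are coherent under $\sigma$.

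**Algorithm 1: Extend$(\sigma,\mathbf I,\mathbf F)$**

1. Set $\mathbf X_\sigma=\mathbf X\cup\sigma^{-1}(\mathsf x)$ and $\mathbf Y_\sigma=\mathbf Y\cup\sigma^{-1}(\mathsf y)$.
2. Let $\mathbf I_\sigma$ consist of $\mathbf I$, $\sigma^{-1}(\mathsf c)$, and the required variables outside $\mathbf X\cup\mathbf Y$.
3. Let $\mathbf F_\sigma$ consist of the available variables in $\mathbf F\setminus(\mathbf X_\sigma\cup\mathbf Y_\sigma)$ and the indicators in $\sigma^{-1}(\mathsf c)$.
4. Fail if $\mathbf X_\sigma\cap\mathbf Y_\sigma\neq\emptyset$, if $\mathbf I_\sigma\not\subseteq\mathbf F_\sigma$, or if a variable in $\mathbf X\cup\mathbf Y$ is unavailable.
5. Find a d-separator $\mathbf C$ of $\mathbf X_\sigma$ and $\mathbf Y_\sigma$ in $G''$ with $\mathbf I_\sigma\subseteq\mathbf C\subseteq\mathbf F_\sigma$. Return $\mathbf C\setminus\mathbf R$, or fail if there is no such separator.

**Proposition 2 (Correctness of Extend).** Every output of Extend is a valid set between $\mathbf I$ and $\mathbf F$. If some $\mathbf Z^*$ between $\mathbf I$ and $\mathbf F$ has a witness extending $\sigma$, then Extend succeeds. If Step 5 uses FindMinCostSep, its output then has size at most $|\mathbf Z^*|$.

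**Theorem 4 (Minimum Set).** In time $O(4^dn^3)$ one can find a smallest valid set or determine that none exists.

*Proof.* Run Extend$(\sigma,\emptyset,\mathbf E)$ with FindMinCostSep for every labeling $\sigma$ of $\mathbf D$, and keep a smallest output. One of these labelings is the restriction of a witness for an optimal set. ∎

### 4.2 Finding and listing valid sets

If size is irrelevant, fewer labelings suffice. An active driver in $\mathbf O$ may as well be conditioned on. For a driver outside $\mathbf V_o$, one of the four labels can be computed instead of guessed. The next algorithm assumes $\mathbf O\subseteq\mathbf F$.

**Algorithm 2: FindMAdj$(\mathbf I,\mathbf F)$**

A *guess* $\tau$ labels the fully observed drivers in $\mathbf X$ with $\mathsf x$ and those in $\mathbf Y$ with $\mathsf y$. It chooses labels from $\{0,\mathsf c\}$ on $\mathbf O$, from $\{0,\mathsf x,\mathsf y\}$ on partially observed and latent drivers, and from $\{\mathsf x,\mathsf y,\mathsf c\}$ on drivers that are indicators. For each guess:

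1. Set $\sigma=\tau$. Give label $\mathsf c$ to each required variable in $\mathbf D\cap\mathbf F$.
2. Let $\mathbf T$ consist of the $P\in\mathbf D\cap\mathbf F\cap\mathbf V_m$ with $\tau(P)\ne0$ and $R_P$ terminal. Give them label $\mathsf c$.
3. Apply the following rules to $\sigma$ until neither applies.
   - If $P\in\mathbf T$ and the parents of $R_P$ are not coherent, remove $P$ from $\mathbf T$ and restore its label $\tau(P)$.
   - If an indicator in $\mathbf D$ has label $\mathsf x$ or $\mathsf y$ and its family is not coherent, relabel it $0$.
4. Run Extend$(\sigma,\mathbf I,\mathbf F)$ with FindSep. If it succeeds, return its output.

Report failure if no guess succeeds.

**Theorem 5 (Finding and Listing).** If $\mathbf O\subseteq\mathbf F$, then FindMAdj finds a valid set between $\mathbf I$ and $\mathbf F$ whenever one exists, and it runs in time $O(2^{d_o}3^{d_u}(n+m))$. All valid sets can be listed without repetition with delay $O(2^{d_o}3^{d_u}n(n+m))$.

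The remaining proofs for this section are in Appendix B. In particular, polynomial time and polynomial delay are restored when $d=O(\log n)$, however many variables have missing values.

The results carry over to the ms-adjustment criterion of [11], which replaces $\mathbf R_{\mathbf W}$ in Definition 1 by $\mathbf R_{\mathbf W}\cup\{S\}$ for a childless selection vertex $S$ with parents in $\mathbf V$. For the lower bounds, add an isolated $S$. For the algorithms, test (c) and (d) once for $S$, add $S$ to $\mathbf I_\sigma$ and $\mathbf F_\sigma$, and omit it from the output. Witnesses then label $S$ with $\mathsf c$, and the proofs are unchanged.

## 5 Recovery by Methods Other than Adjustment

The MAR graphs of Theorem 1 have recoverable effects. One might therefore hope for an efficient procedure that succeeds whenever m-adjustment does, possibly with a different formula. The next theorem rules this out unless P = NP.

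**Theorem 6 (Adjustable or Not Recoverable).** From a 3-CNF formula $\varphi$ one can construct in polynomial time an m-graph, with bidirected edges and fully observed $X$ and $Y$, such that:

- (a) If $\varphi$ is satisfiable, there is a valid set, and (1) holds for it in every strictly positive compatible model.
- (b) If $\varphi$ is unsatisfiable, two strictly positive compatible models with binary data variables induce the same distribution of recorded data and have average causal effects of opposite signs.

Consequently, every class of instances that contains all instances with a valid set, and contains only instances with a recoverable effect, has an NP-hard membership problem.

For each clause $j$, take partially observed variables $V_{j1},V_{j2},V_{j3}$, one for each literal occurrence. Add $X\to Y$ and the paths

$$X\leftarrow V_{j1}\leftarrow V_{j2}\leftarrow V_{j3}\to Y.$$

Parallel paths of this kind are used in [2, 11] to exhibit exponentially many adjustment sets.

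A *conflict* is a pair $e=(V,V')$ of a positive occurrence $V$ and a negative occurrence $V'$ of the same Boolean variable. For each conflict, add a fully observed $C_e$ and the edges

$$C_e\to X,\qquad X\leftrightarrow R_V\leftrightarrow R_{V'}\leftrightarrow C_e\leftrightarrow Y.\tag{4}$$

Conditioning on both indicators makes (4) resemble the classical non-identifiable graph with $C\to X\to Y$ and $X\leftrightarrow C\leftrightarrow Y$ [10].

If $\varphi$ is unsatisfiable, every set of occurrences misses a clause or contains a conflict. A general estimator can combine many missingness patterns, so one pair of models must defeat all of them together. Appendix C achieves this by multiplying one perturbation for each clause and each conflict.

## 6 Conclusion

The m-adjustment criterion is easy to check for a given set, but finding a set that satisfies it is NP-hard. Under SETH, each driver of missingness costs a factor of 2 if it is fully observed, a factor of 3 in general, and a factor of 4 when a smallest set is wanted. Our algorithms attain these factors. Unless P = NP, every sound polynomial-time recovery procedure must give up on some effects that m-adjustment recovers. We leave open the optimal base when cost is measured by the number of partially observed variables.

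## References

1. Bhattacharya, R., Nabi, R., Shpitser, I., Robins, J.M.: Identification in missing data models represented by directed acyclic graphs. In: UAI (2019)
2. Correa, J.D., Tian, J., Bareinboim, E.: Generalized adjustment under confounding and selection biases. In: AAAI (2018)
3. Cygan, M., Dell, H., Lokshtanov, D., Marx, D., Nederlof, J., Okamoto, Y., Paturi, R., Saurabh, S., Wahlström, M.: On problems as hard as CNF-SAT. ACM Transactions on Algorithms 12(3) (2016)
4. Guo, A., Nabi, R.: Weighting-based identification and estimation in graphical models of missing data. arXiv:2602.10969 (2026)
5. Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. Journal of Computer and System Sciences 62(2) (2001)
6. Karvanen, J.: Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions. arXiv:2612.11242 (2026)
7. Lampis, M.: Finer tight bounds for coloring on clique-width. SIAM Journal on Discrete Mathematics 34(3) (2020)
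8. Lauritzen, S.L., Dawid, A.P., Larsen, B.N., Leimer, H.G.: Independence properties of directed Markov fields. Networks 20(5) (1990)
9. Mohan, K., Pearl, J., Tian, J.: Graphical models for inference with missing data. In: NIPS (2013)
10. Pearl, J.: Causality: Models, Reasoning and Inference, 2nd edn. Cambridge University Press (2009)
11. Saadati, M., Tian, J.: Adjustment criteria for recovering causal effects from missing data. In: ECML PKDD (2019). Numbering follows arXiv:1907.01654
12. Shpitser, I., VanderWeele, T., Robins, J.M.: On the validity of covariate adjustment for estimating causal effects. In: UAI (2010)
13. Tikka, S., Hyttinen, A., Karvanen, J.: Identifying causal effects via context-specific independence relations. In: NeurIPS (2019)
14. van der Zander, B., Liśkiewicz, M., Textor, J.: Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. Artificial Intelligence 270, 1–40 (2019). Numbering follows arXiv:1803.00116

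## Appendix A: Proofs in Section 3

The vertices of $\mathbf X$ have no parents in $G_{\overline{\mathbf X}}$, so conditioning on them opens no collider there. We therefore have the following test.

> $(*)$ An indicator violates (c) exactly when some vertex has a directed path to it and a directed path to $\mathbf Y$, both avoiding $\mathbf X$.

**Proof of Lemma 1.** The moral graph of a DAG joins any two vertices that share a family. By [8], $\mathbf X'\perp\mathbf Y'\mid\mathbf C$ holds exactly when $\mathbf C$ separates $\mathbf X'$ from $\mathbf Y'$ in the moral graph $M$ of the subgraph on $An(\mathbf X'\cup\mathbf Y'\cup\mathbf C)$.

Suppose it does. Assign $0$ outside $M$ and $\mathsf c$ to $\mathbf C$. Assign $\mathsf x$ to the vertices reachable from $\mathbf X'$ in $M-\mathbf C$, and $\mathsf y$ to the rest. The family of each vertex of $M$ is a clique of $M$, so it is coherent.

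Conversely, the nonzero vertices of a consistent labeling are closed under taking parents, so they include all of $M$. No edge of $M$ joins the labels $\mathsf x$ and $\mathsf y$. Hence every path in $M$ from $\mathbf X'$ to $\mathbf Y'$ meets $\mathbf C$. ∎

**Proof of Proposition 1.** The graph is acyclic, and its only proper causal path is $X\to Y$. Only $H$ and $Y$ have directed paths to $Y$ that avoid $X$. The only indicators that descend from $H$, $X$ or $Y$ belong to sealed variables. By $(*)$ and (d), the barred variables are exactly the sealed ones. So $\mathbf E$ consists of all unsealed variables other than $X$ and $Y$.

*From a valid set to an assignment.* Let $\lambda$ be a witness for $\mathbf Z$. If $Q=Q_2$, raise every nonzero switch to $\mathsf c$ and add it to $\mathbf Z$. These switches have no indicators, so we still have a witness. In both cases $t_i=\lambda(P_i)$ now lies in $Q$.

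Suppose this assignment falsifies a clause. Each of its literals $t_i\ne s$ then has $\lambda(P_i)=s$. By (2) and the table, the indicator of each cutter in the clause has incoherent parents, so none of these cutters has label $\mathsf c$. Each collider in the clause has a nonzero child and is therefore nonzero.

Follow (3) from $X$. Coherence of the successive families forces the label $\mathsf x$ on $V_1,\dots,V_a,L_0$. The families of $K_1,\dots,K_b$ then force $\mathsf x$ on the sealed variables $L_1,\dots,L_b$. But the family of $L_b$ contains $B$, which has label $\mathsf y$. This is a contradiction.

*From an assignment to a valid set.* Let $t$ satisfy $\varphi$. Label $X$ with $\mathsf x$, $Y$ with $\mathsf y$, and the rest of the frame as in (2). Set $\lambda(P_i)=t_i$, and continue as follows.

- Indicators of sealed variables get $0$.
- A collider gets $0$ if its child has label $0$, and $\mathsf c$ otherwise.
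- If a cutter's indicator has coherent parents, the cutter and its indicator get $\mathsf c$. Otherwise the indicator gets $0$ and the cutter is left unlabeled for now.

Call a cutter labeled $\mathsf c$ or a collider labeled $0$ a *break*. Every true literal supplies a break:

- For $t_i\ne0$, it is the cutter.
- For $t_i\ne\mathsf c$, we have $Q=Q_2$ and $t_i=0$, so it is the collider.
- For $t_i\ne\mathsf x$, it is the collider if $t_i=0$ and the cutter if $t_i=\mathsf y$.
- The case $t_i\ne\mathsf y$ is symmetric.

On each path (3), read from $X$, give the unlabeled vertices $\mathsf x$ before the first break and $\mathsf y$ after it.

We check the families of the nonzero vertices that have parents. The family of $X$ uses only $\mathsf x,\mathsf c$, and those of $Y$ and $C$ use only $\mathsf y,\mathsf c$. A cutter and its parent have the same nonzero label unless one has label $\mathsf c$, in which case the other is still nonzero. A nonzero collider is not a break, so its two parents lie on the same side of the first break. The vertex $L_b$ follows that break and so agrees with $B$. All parents of a nonzero switch have label $\mathsf c$. Every nonzero indicator has label $\mathsf c$ and coherent parents.

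The labeling is therefore consistent. Its vertices with label $\mathsf c$ are a subset of $\mathbf E$ together with exactly the indicators of that subset, so it is a witness. ∎

**Proof of Theorem 1.** A proposed set can be checked by d-separation tests, so the problem is in NP. A 3-CNF formula is a formula over $Q_2$ if we read positive literals as $t_i\ne0$ and negative literals as $t_i\ne\mathsf c$. Proposition 1 gives a polynomial reduction. In $G_\varphi$, the only parent of each indicator is $Y$ or a fully observed switch. ∎

**Proof of Theorem 2.** We use the standard grouping of Boolean variables; see, for example, [7]. Let $q=2$ in part (a) and $q=3$ in part (b). Choose $g$ so large that $h=\lfloor g\log_2q\rfloor$ satisfies $(q-\varepsilon)^{g/h}<2$. Fix a surjection $Q_q^{\,g}\to\{0,1\}^h$.

Take a $k$-CNF formula on $N$ variables. Split the variables into $\lceil N/h\rceil$ blocks of size $h$, padding the last block. Through the surjection, represent each block by $g$ variables over $Q_q$.

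A clause involves at most $k$ blocks. For each joint value of their representatives that falsifies the clause, write a clause over $Q_q$ excluding that value. This takes at most $q^{gk}$ clauses per original clause. We obtain an equisatisfiable formula $\varphi$ with $p=g\lceil N/h\rceil$ variables, of polynomial size for fixed $k$.

For $q=2$, the drivers of $G_\varphi$ are $Y$ and some switches, so $d_o\le p+1$ and $d_u=0$. For $q=3$, they are $Y$ and some of $A,B,P_1,\dots,P_p$, so $d_o=1$ and $d_u\le p+2$.

By Proposition 1, either of the excluded algorithms would solve $k$-SAT in time $O^*\big((q-\varepsilon)^{gN/h}\big)$. The base $(q-\varepsilon)^{g/h}$ is below 2 and independent of $k$, contradicting SETH. A listing algorithm decides existence within one delay. ∎

**Proof of Theorem 3.** Cygan et al. [3] proved that, under SETH, there is no $\delta>0$ for which the minimum size of a hitting set over an $N$-element universe can be computed in time $O^*((2-\delta)^N)$.

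Take an instance with $M$ nonempty sets and optimum $h$. After adding at most one unused element, write its universe as $\{a_1,b_1,\dots,a_p,b_p\}$. For each $i$, add to the frame fully observed variables $N_i,P_i,N_i'$ with edges

$$A\to N_i\to P_i\leftarrow N_i'\leftarrow B.$$

For each set of the instance, add a path $X\leftarrow V_1\leftarrow\dots\leftarrow V_\ell\leftarrow B$ with one new cutter per element. A cutter's indicator has parents $P_i,A$ if the element is $a_i$, and parents $P_i,B$ if it is $b_i$. As in Proposition 1, all unsealed variables other than $X,Y$ are eligible. We claim that the minimum size of a valid set is $1+M+h$.

Let $\lambda$ be a witness for $\mathbf Z$, and put

$$T=\{a_i:\lambda(P_i)\in\{\mathsf x,\mathsf c\}\}\cup\{b_i:\lambda(P_i)\in\{\mathsf y,\mathsf c\}\}.$$

Each of the $M$ paths contains a cutter in $\mathbf Z$, since otherwise $\mathsf x$ would propagate from $X$ to $B$. That cutter's indicator has coherent parents, so its element lies in $T$. Hence $T$ is a hitting set.

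If $\lambda(P_i)\neq0$, then (2) gives $\lambda(N_i)\in\{\mathsf x,\mathsf c\}$ and $\lambda(N_i')\in\{\mathsf y,\mathsf c\}$. Both vertices are in the family of $P_i$, so at least one has label $\mathsf c$. If $a_i$ and $b_i$ both lie in $T$, then $P_i$ also has label $\mathsf c$. Thus

$$|\mathbf Z\cap\{N_i,P_i,N_i'\}|\ge|T\cap\{a_i,b_i\}|.$$

Counting $C$ and the cutters as well, we get $|\mathbf Z|\ge1+M+h$.

Conversely, let $T$ be a hitting set of size $h$. Label the frame as before, and label $(N_i,P_i,N_i')$ with

$$(0,0,0),\qquad(\mathsf x,\mathsf x,\mathsf c),\qquad(\mathsf c,\mathsf y,\mathsf y),\qquad(\mathsf x,\mathsf c,\mathsf c)$$

when $T\cap\{a_i,b_i\}$ is $\emptyset$, $\{a_i\}$, $\{b_i\}$, $\{a_i,b_i\}$, respectively. On each path choose one cutter whose element lies in $T$, and give it and its indicator the label $\mathsf c$. Give $\mathsf x$ to earlier cutters, $\mathsf y$ to later cutters, and $0$ to all other indicators. Every nonzero vertex has a coherent family, so this is a witness for a set of size $1+M+h$.

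The drivers are among $Y,A,B,P_1,\dots,P_p$, so $d\le p+3$ and $d_u\le2$. An $O^*((4-\varepsilon)^d)$ algorithm would therefore solve the hitting set problem with base $\sqrt{4-\varepsilon}<2$. ∎

## Appendix B: Proofs in Section 4

**Proof of Lemma 2.** By $(*)$, two graph searches find the indicators that violate (c). Those that violate (d) are the indicator descendants of the treatments that share an ancestor with $\mathbf Y$ in $G_{\underline{\mathbf X}}$. These are also found in linear time.

Both descriptions show that descendants of barred indicators are barred. For $\mathbf Z\subseteq\mathbf E$, no barred indicator is therefore an ancestor of $\mathbf W\cup\mathbf R_{\mathbf W}$, and the deletion does not affect (b).

A fully observed variable outside $\mathbf X\cup\mathbf Y\cup\mathbf E$ lies in $D_{pcp}$, and so do its children. It remains to show that every indicator $R\in D_{pcp}$ is barred. Some vertex $M$ has a directed path to $\mathbf Y$ avoiding $\mathbf X$ and a directed path to $R$. If the second path also avoids $\mathbf X$, then $R$ violates (c). Otherwise its first vertex in $\mathbf X$ is an ancestor of $R$ and shares the ancestor $M$ with $\mathbf Y$ in $G_{\underline{\mathbf X}}$. Then $R$ violates (d). ∎

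**Proof of Proposition 2.** Suppose Extend returns $\mathbf Z=\mathbf C\setminus\mathbf R$. Then $\mathbf I\subseteq\mathbf Z\subseteq\mathbf F$, and every variable of $\mathbf W$ is available. The indicators in $\mathbf C$ are exactly those in $\sigma^{-1}(\mathsf c)$.

An indicator $R_V\in\mathbf D$ lies in $\mathbf C$ if and only if $V\in\mathbf W$. Indeed, if $R_V\in\mathbf C$, then $V$ is required and lies in $\mathbf X\cup\mathbf Y\cup\mathbf I_\sigma$. If $V\in\mathbf W$, then $V$ is available, so $\sigma(R_V)=\mathsf c$.

Apply Lemma 1 to the separation in Step 5. The resulting labeling of $G''$ agrees with $\sigma$ wherever $\sigma$ is nonzero. Label the terminal indicators in $\mathbf R_{\mathbf W}$ with $\mathsf c$, and the other terminal indicators with $0$. By availability, the former have coherent parents. This gives a witness for $\mathbf Z$.

Now suppose a witness $\lambda$ for $\mathbf Z^*$ extends $\sigma$. Every variable in $\mathbf X\cup\mathbf Y\cup\mathbf Z^*$ is available, and every required variable lies in this set. Let $\mathbf C^*$ be the set of vertices of $G''$ with label $\mathsf c$. Then $\mathbf I_\sigma\subseteq\mathbf C^*\subseteq\mathbf F_\sigma$ and $\mathbf X_\sigma\cap\mathbf Y_\sigma=\emptyset$, so Step 4 does not fail.

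The restriction of $\lambda$ to $G''$ is consistent. By Lemma 1, $\mathbf C^*$ is a candidate in Step 5. All candidates contain the same indicators, so a smallest candidate contains at most $|\mathbf Z^*|$ data variables. ∎

**Proof of Theorem 5.** *Correctness.* Every output is valid by Proposition 2. Suppose that some $\mathbf Z$ between $\mathbf I$ and $\mathbf F$ has a witness $\lambda$. Raise the nonzero members of $\mathbf O$ to $\mathsf c$ and add them to $\mathbf Z$. They belong to $\mathbf F$ and have no indicators, so the supposition still holds.

Obtain $\tau$ from $\lambda|_{\mathbf D}$ by changing $\mathsf c$ to $\mathsf x$ on partially observed drivers and $0$ to $\mathsf x$ on indicators. By Lemma 2, $\tau$ is one of the guesses. Step 1 restores $\mathsf c$ to precisely those drivers in $\mathbf Z$ whose indicators are drivers. Step 2 restores it to the other partially observed drivers in $\mathbf Z$, and possibly raises further labels. At this point $\sigma\ge\lambda|_{\mathbf D}$.

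Step 3 preserves this inequality. While it holds, every subset of $\mathbf D$ that is coherent under $\lambda$ is coherent under $\sigma$. The first rule can thus apply only to some $P\notin\mathbf Z$, for which $\tau(P)=\lambda(P)$. The second can apply only to an indicator whose $\lambda$-label is $0$.

When Step 3 ends, let $\lambda'$ equal $\sigma$ on $\mathbf D$, equal $\mathsf c$ on $\mathbf R_{\mathbf T}$, and equal $\lambda$ elsewhere. Then $\lambda'\ge\lambda$, so every vertex that was nonzero under $\lambda$ still has a coherent family. A newly nonzero vertex is either an indicator in $\mathbf D$ with label $\mathsf x$ or a member of $\mathbf R_{\mathbf T}$. Its family is coherent because neither rule applies.

The vertices labeled $\mathsf c$ by $\lambda'$ are those labeled $\mathsf c$ by $\lambda$, together with $\mathbf T\cup\mathbf R_{\mathbf T}$. Hence $\lambda'$ is a witness for $\mathbf Z\cup\mathbf T\subseteq\mathbf F$ that extends $\sigma$. By Proposition 2, Step 4 succeeds.

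*Running time.* There are at most $2^{d_o}3^{d_u}$ guesses. In Step 3 each label changes at most once. If each indicator keeps a count of its parents with each label, a guess takes time $O(n+m)$.

*Listing.* We use backtracking as in [2, 11, 14], but branch only on $\mathbf E\setminus\mathbf O$. Start with $(\mathbf I,\mathbf F)=(\emptyset,\mathbf E)$. At each node, take the next undecided variable and either add it to $\mathbf I$ or remove it from $\mathbf F$. The inclusion $\mathbf O\subseteq\mathbf F$ is preserved, so FindMAdj can prune exactly the nodes that contain no valid set.

At a surviving leaf, $\mathbf Z\setminus\mathbf O$ is fixed. Test all of the at most $2^{d_o}$ choices of $\mathbf Z\cap\mathbf O$, each in linear time, and output the valid sets. Every surviving leaf produces an output, and every valid set belongs to exactly one leaf. Before the first output, between two outputs, and after the last, the search makes $O(n)$ calls to FindMAdj and works on at most two surviving leaves. This gives the stated delay. ∎

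## Appendix C: Proof of Theorem 6

Assume that $\varphi$ has at least one clause and that each clause has exactly three literal occurrences. For a conflict $e$, let $U_{e1},\dots,U_{e4}$ be the latent variables of the four bidirected edges in (4), from left to right. Parallel bidirected edges can be merged by treating their latent variables as one vector.

**Part (a).** Fix a satisfying assignment. Let $\mathbf Z$ consist of all $C_e$ and all true occurrences, so that $\mathbf R_{\mathbf W}=\mathbf R_{\mathbf Z}$.

Conditions (a) and (d) of Definition 1 hold because $Y$ is the only proper descendant of $X$. The proper ancestors of indicators are among the $U_{e1},U_{e2},U_{e3}$, and every directed path from these to $Y$ passes through $X$. So (c) holds by $(*)$.

For (b) we give a witness. Label $X$ with $\mathsf x$, $Y$ with $\mathsf y$, $\mathbf Z\cup\mathbf R_{\mathbf Z}$ with $\mathsf c$, and the other indicators with $0$. On each clause path, read from $X$, give false occurrences $\mathsf x$ before the first true occurrence and $\mathsf y$ after it. For $e=(V,V')$, give $\mathsf x$ to $U_{e1}$ and $\mathsf y$ to $U_{e3},U_{e4}$. Give $U_{e2}$ the label $\mathsf x$ if $V\in\mathbf Z$, and $\mathsf y$ otherwise.

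No conflict has both occurrences in $\mathbf Z$. So the parents of a conditioned indicator all have label $\mathsf x$ if its occurrence is positive, and all have label $\mathsf y$ if it is negative. The family of $X$ uses only $\mathsf x,\mathsf c$. The families of $Y$ and the $C_e$ use only $\mathsf y,\mathsf c$. No edge of a clause path joins $\mathsf x$ to $\mathsf y$. Thus the labeling is a witness.

Formula (1) now follows directly. By (c), $P(y\mid do(x))=P(y\mid do(x),\mathbf R_{\mathbf Z}=1)$. Expand the right side over $\mathbf z$. The intervention does not change the law of the nondescendants $\mathbf Z\cup\mathbf R_{\mathbf Z}$. By (b) and the second rule of the do-calculus [10], $do(x)$ may be replaced by $x$ in the conditional law of $Y$.

**Part (b).** *The two models.* Let $X$, $Y$ and the indicators take values in $\{0,1\}$, and let all other variables take values in $\{-1,1\}$. Put

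$$\kappa(t)=\tfrac12\left(1+\tfrac t2\right).$$

In both models, the $U_{ei}$ and the $V_{j3}$ are independent and uniform. Conditionally on parents, set

$$P(v_{j2}\mid v_{j3})=\kappa(v_{j2}v_{j3}),\qquad P(v_{j1}\mid v_{j2})=\kappa(v_{j1}v_{j2}),\qquad P(c_e\mid\cdot)=\kappa(c_eu_{e3}u_{e4}),$$

$$P(X=1\mid\cdot)=\prod_j\kappa(v_{j1})\prod_e\kappa(c_eu_{e1}),$$

$$P(R_V=1\mid\cdot)=\begin{cases}\frac12\prod_{e\ni V}\kappa(u_{e1}u_{e2})&\text{if } V\text{ is a positive occurrence},\\[2pt] \frac12\prod_{e\ni V}\kappa(u_{e2}u_{e3})&\text{if } V\text{ is a negative occurrence}.\end{cases}$$

The models $P^+$ and $P^-$ differ only at $Y$:

$$P^\pm(Y=1\mid\cdot)=\tfrac12\pm\eta\,x\,g,\qquad g=\prod_j(1-8v_{j3})\prod_e(1-16u_{e4}),\qquad\eta=\frac1{4\max|g|}.$$

All these probabilities lie strictly between 0 and 1. The factors of $g$ are independent with mean 1, so

$$P^\pm(Y=1\mid do(X=1))-P^\pm(Y=1\mid do(X=0))=\pm\eta.$$

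*Equality of the recorded distributions.* Fix $\mathbf T\subseteq\mathbf V_m$, and let $\Delta$ be the difference between the two models' values of

$$P\big(x,y,(c_e)_e,\mathbf v_{\mathbf T},\mathbf R_{\mathbf T}=1\big).$$

If $x=0$, then $\Delta=0$. Suppose $x=1$. The indicators outside $\mathbf R_{\mathbf T}$ are childless and sum out. The remaining sum factorizes over clauses and conflicts:

$$\Delta=(2y-1)\,2\eta\,2^{-|\mathbf T|}\prod_j\alpha_j\prod_e\beta_e.$$

Here $\alpha_j$ is the sum of $P(v_{j1},v_{j2},v_{j3})\,\kappa(v_{j1})(1-8v_{j3})$ over the values of those variables of clause $j$ that are outside $\mathbf T$. For $e=(V,V')$,

$$\beta_e=\mathbb E\Big[\kappa(c_eU_{e1})\,\kappa(U_{e1}U_{e2})^{[V\in\mathbf T]}\,\kappa(U_{e2}U_{e3})^{[V'\in\mathbf T]}\,\kappa(c_eU_{e3}U_{e4})\,(1-16U_{e4})\Big],$$

where the expectation is over the four uniform latent variables and $[\cdot]$ is the truth value.

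If $\mathbf T$ met every clause and contained no conflict, making its occurrences true would satisfy $\varphi$. So one of the following cases applies.

*Case 1: $\mathbf T$ misses clause $j$.* Since $\mathbb E[V_{j1}\mid V_{j3}]=V_{j3}/4$,

$$\alpha_j=\tfrac12\,\mathbb E\big[(1+V_{j3}/8)(1-8V_{j3})\big]=0.$$

*Case 2: $\mathbf T$ contains both occurrences of a conflict $e$.* Expand the four factors $\kappa$ in $\beta_e$ and average over $U_{e1},U_{e2},U_{e3}$. Each of these three variables occurs in exactly two consecutive factors. Hence only the constant term and the product of all four arguments survive. That product equals $U_{e4}$, so

$$\beta_e=\tfrac1{16}\,\mathbb E\big[(1+U_{e4}/16)(1-16U_{e4})\big]=0.$$

The models therefore agree on $P(\mathbf v_o,\mathbf v_{\mathbf T},\mathbf R_{\mathbf T}=1)$ for every $\mathbf T$. By inclusion–exclusion,

$$P(\mathbf v_o,\mathbf v_{\mathbf T},\mathbf R_{\mathbf T}=1,\mathbf R_{\mathbf V_m\setminus\mathbf T}=0)=\sum_{\mathbf T\subseteq\mathbf T'\subseteq\mathbf V_m}(-1)^{|\mathbf T'\setminus\mathbf T|}\,P(\mathbf v_o,\mathbf v_{\mathbf T},\mathbf R_{\mathbf T'}=1).$$

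Each term on the right is a marginal of a distribution on which the models agree. They thus induce the same distribution of recorded data, which proves (b).

Finally, the constructed instance belongs to any class described in the theorem exactly when $\varphi$ is satisfiable. Membership in such a class is therefore NP-hard. ∎
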